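\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\avg}[1]{\langle #1\rangle}
\renewcommand{\abstractname}{Summary}
\allowdisplaybreaks

\title{The Exact Worst-Case Mean-Squared Error of Contracting Systems under Shot Noise, with Two-Sided Bounds for L\'evy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far jump noise can move a nonlinear system from its nominal trajectory. The nominal system is assumed to be incrementally exponentially stable in the Euclidean norm, with rate $\alpha$ and overshoot $K$. This covers contraction in any state-dependent metric with $I\preceq M\preceq K^2I$. For shot noise with given bounds on the conditional mean and second moment of the jumps, we find the worst-case root-mean-square error exactly. Given the arrival times, it is the state of an explicit scalar impulsive system, and autonomous planar contracting systems come arbitrarily close to it. For centered jumps of size $\eta$ and intensity $\lambda\gg\alpha$, and $K>1$, its long-run value is asymptotic to $\sqrt{K^2-1}\,\eta\lambda/\alpha$. For Lipschitz drifts we add white noise and jumps of infinite activity, with no loss of convergence rate and no smallness condition. For every centered square-integrable L\'evy process and every $K>1$, we determine the worst steady-state error over drifts with Lipschitz constant $L\ge2\alpha$, up to a factor depending only on $K$. This error stays bounded as $L\to\infty$ exactly when the noise has finite variation.
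\end{abstract}

\section{Introduction}

\subsection{Motivation and Related Work}

Trajectories of a contracting system approach one another exponentially \cite{lohmiller98}. Noise replaces this convergence by convergence to an error ball, and the radius of the ball is the safety margin that a controller or observer must leave. For white noise, the radius was bounded in Pham 2009 \cite{pham09} for state-independent metrics and in Dani 2015 \cite{dani15} for state-dependent ones.

Han and Chung 2022 \cite{han22} extended the theory to compound Poisson shot noise and finite-measure L\'evy noise. Their Shot and L\'evy Contraction Theorems bound the mean-squared error conditionally on the number of jumps. They assume that the noisy system is already stochastically contracting, and that a function $h(t)$ bounds the jumps of a quadratic Lyapunov function. Such jumps grow with the error itself, and $h$ is computed only for linear systems. In the L\'evy case the convergence rate is reduced by a term involving the noise level and two derivatives of the metric, and it becomes negative for strong noise.

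Work on discrete-time noise suggests two different answers for impulses. In a state-independent metric, the variances of centered impulses add \cite{pham08}. K\"ohler and Zeilinger 2024 \cite{kohler24} extend this to metrics that are constant along the noise directions. For a general metric, Pham 2008 \cite{pham08} uses the triangle inequality, which adds the full lengths of the impulses and gains nothing from centering. With overshoot $K$, rate $\alpha$, and centered jumps of size $\eta$ and intensity $\lambda\gg\alpha$, the two arguments give the radii
\begin{equation}\label{eq:old}
K\eta\sqrt{\frac{\lambda}{2\alpha}}\qquad\text{and}\qquad K\eta\,\frac{\lambda}{\alpha}.
\end{equation}
To our knowledge, the true radius for a general metric has not been determined.

Recent tight concentration bounds \cite{jafarpour24,liu24,liu26} concern white or discrete-time sub-Gaussian noise in state-independent metrics. Another line of work studies contraction of the noisy dynamics themselves, under common noise or in a Wasserstein distance \cite{joulin09,koo26,wu26}. Here we assume stability of the nominal dynamics only.

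\subsection{Our Contributions}

Throughout, the nominal system is incrementally exponentially stable in the Euclidean norm, with overshoot $K$ and rate $\alpha$. We need no function $h$, no stability hypothesis on the noisy system, and no derivatives of a metric. No constant depends on the dimension.

\begin{enumerate}
\item For shot noise with bounded conditional means and second moments, Theorem~\ref{thm:shot} gives the \emph{exact} worst-case mean-squared error between arrivals. It does so for every initial error and every set of arrival times. For centered jumps and $K>1$, neither radius in \eqref{eq:old} is the answer: the leading term is $\sqrt{K^2-1}\,\eta\lambda/\alpha$. For bounded jumps we also prove a Gaussian tail bound, given the arrival times.

\item For Lipschitz drifts, Theorem~\ref{thm:levy} adds any martingale noise with bounded variance rate. This includes white noise and infinitely many small jumps. The nominal convergence rate is kept at every noise level.

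\item For every centered square-integrable L\'evy process and $K>1$, Theorem~\ref{thm:given} determines the worst steady-state error over $L$-Lipschitz drifts, $L\ge 2\alpha$, up to a factor depending only on $K$. For a class of symmetric processes that includes those of finite variation and Cauchy-like ones, it identifies the constant in the nonlinear term as $L\to\infty$.
\end{enumerate}

The upper bounds come from one geometric step. After a jump, we join the new state to a point some distance back along the old geodesic, and we optimize that distance. The lower bounds come from a metric in which this route is asymptotically the shortest one.

\subsection{Paper Organization}

Section~\ref{sec:prelim} collects notation and tools, and Section~\ref{sec:setup} describes the systems. Section~\ref{sec:main} states the theorems and proves the upper bounds. Section~\ref{sec:examples} constructs the extremal systems and proves the lower bounds. Section~\ref{sec:conclusion} concludes.

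\section{Preliminaries}\label{sec:prelim}

\subsection{Terminology and Mathematical Notation}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\|X\|=(\E|X|^2)^{1/2}$ for the root-mean-square size of a random vector. Left limits are written $x(t-)$, and $r_+=\max(r,0)$. The constants $K\ge1$ and $\alpha>0$ are fixed, and
\[
c=\sqrt{K^2-1}.
\]
When an interval $[s,t]$ is fixed, we put $w(\tau)=e^{-\alpha(t-\tau)}$.

\subsection{Poisson and L\'evy Processes}

We use two standard facts about Poisson processes \cite{kingman93}. Given that there are $k$ arrivals in $[s,t]$, they are distributed as $k$ independent uniform points. If $(T_i,\zeta_i)$ are Poisson points with intensity $d\tau\,\nu(dz)$ and $S=\sum_ig(T_i,\zeta_i)$ with $g\ge0$, then Campbell's formulas give
\begin{equation}\label{eq:campbell}
\E S=\iint g\,d\tau\,d\nu,\qquad \E S^2=(\E S)^2+\iint g^2\,d\tau\,d\nu .
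\end{equation}

Let $Z$ be a nonzero, centered, square-integrable L\'evy process, with Gaussian covariance $Q$ and L\'evy measure $\nu$. For $a>0$ put
\[
\gamma_a^2=\tr Q+\int_{|z|\le a}|z|^2\,\nu(dz),\qquad J(a)=\int_{|z|>a}|z|\,\nu(dz),\qquad \gamma_\infty^2=\E|Z(1)|^2 .
\]
By the L\'evy--It\^o decomposition \cite{sato99},
\begin{equation}\label{eq:levyito}
Z(t)=Z^a(t)+\sum_{T_i\le t}\zeta_i-t\int_{|z|>a}z\,\nu(dz).
\end{equation}
Here $\zeta_i$ are the jumps larger than $a$, and $Z^a$ is an independent centered L\'evy process with $\E|Z^a(t)|^2=\gamma_a^2t$. The paths of $Z$ have finite variation if and only if $Q=0$ and $\int|z|\,\nu(dz)<\infty$ \cite{sato99}.

\begin{definition}[Effective Variation]\label{def:gamma}
Let
\[
\Psi(a)=\frac{\gamma_a^2}{a}+J(a)=\frac{\tr Q}{a}+\int\min\Big(\frac{|z|^2}{a},|z|\Big)\nu(dz).
\]
For $L>0$, let $a_L$ solve $\Psi(a)=La$. The \emph{effective variation} of $Z$ is $\Gamma(L)=La_L=\Psi(a_L)$.
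\end{definition}

The function $\Psi$ is positive, continuous and nonincreasing. Hence $a_L$ is unique and decreases to $0$ as $L\to\infty$. Also, $\Gamma(L)$ increases to $\int|z|\,\nu(dz)$ if $Z$ has finite variation, and to $\infty$ otherwise. Truncated moments of this kind are classical; see Pruitt 1981 \cite{pruitt81}.

\subsection{Useful Results}

Hoeffding's lemma \cite{hoeffding63} states that $\E e^{\mu X}\le\exp(\mu\E X+\mu^2l^2/8)$ whenever $X$ takes values in an interval of length $l$. We also use the fact that any two points of a complete, locally compact length space are joined by a shortest path \cite[Section 2.5]{burago01}.

\begin{definition}[Jump Map]\label{def:phi}
For $0\le\beta\le\eta$ with $\eta>0$, put $\sigma=\sqrt{\eta^2-\beta^2}$ and
\[
q(\ell)=\sqrt{\ell^2+2\beta\ell+\eta^2}=\sqrt{(\ell+\beta)^2+\sigma^2}.
\]
The \emph{jump map} $\Phi$ and the \emph{jump gain} $\kappa$ are
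\[
\Phi(D)=\min_{0\le\ell\le D}\{D-\ell+Kq(\ell)\},\qquad
\kappa=\begin{cases}\beta+c\sigma,&\beta\le\eta/K,\\ K\eta,&\beta\ge\eta/K.\end{cases}
\]
\end{definition}

For $K>1$, the convex function $Kq(\ell)-\ell$ is minimized over $\ell\ge0$ at $\ell_*=(\sigma/c-\beta)_+$, where it equals $\kappa$. Here $\ell_*>0$ exactly when $\beta<\eta/K$, and then $q(\ell_*)=K\sigma/c$. For $K=1$ put $\ell_*=\infty$. In all cases
\begin{equation}\label{eq:phi}
\Phi(D)=\begin{cases}K\sqrt{D^2+2\beta D+\eta^2},&D\le\ell_*,\\ D+\kappa,&D\ge\ell_*.\end{cases}
\end{equation}
Thus $\Phi$ is continuous and increasing, and $\Phi(D)\ge D+\kappa$.

\begin{lemma}[Splitting the Jump Map]\label{lem:split}
For $A,R\ge0$, we have $\Phi(A+R)\le A+\kappa+\sqrt{R^2+\sigma^2}$.
\end{lemma}

\begin{proof}
If $R\ge\ell_*$, the left side equals $A+R+\kappa$. If $R<\ell_*$, then $\kappa=\beta+c\sigma$, and the choice $\ell=R$ gives $\Phi(A+R)\le A+q(R)+(K-1)q(R)$. Now $q(R)\le\beta+\sqrt{R^2+\sigma^2}$. The last term vanishes if $K=1$, and otherwise it is at most $(K-1)K\sigma/c\le c\sigma$.
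\end{proof}

\section{Problem Setup}\label{sec:setup}

\subsection{System Dynamics and Assumptions}

The nominal system is $\dot y=f(t,y)$ on $\R^n$. We assume that $f$ and its Jacobian $F=\nabla_xf$ are continuous, and that the flow $\phi_{s,t}$ exists for all $t\ge s\ge0$.

Fix an interval $[s,t]$ and deterministic arrival times $s<T_1<\dots<T_k\le t$. On a space with filtration $(\F_\tau)$, consider an adapted c\`adl\`ag solution of
\begin{equation}\label{eq:system}
x(\tau)=x(s)+\int_s^\tau\big(f(r,x(r))+p(r)\big)\,dr+Y(\tau)-Y(s)+\sum_{T_i\le\tau}\xi_i .
\end{equation}
We compare it with a nominal trajectory $y$ whose initial state is $\F_s$-measurable, and put $r_0=\|x(s)-y(s)\|<\infty$. The \emph{shot noise system} is the case $p=0$, $Y=0$.

\begin{assumption}[Jump Moments]\label{as:jumps}
There are constants $0\le\beta_i\le\eta_i$, with $\eta_i>0$, such that almost surely
\[
\big|\E[\xi_i\mid\F_{T_i-}]\big|\le\beta_i,\qquad \E\big[|\xi_i|^2\mid\F_{T_i-}\big]\le\eta_i^2 .
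\]
\end{assumption}

The jumps may depend on the whole past. The choice $\beta_i=\eta_i$ is always allowed, so no centering is required. We write $\Phi_i,\kappa_i,\sigma_i$ for the quantities of Definition~\ref{def:phi}, and $w_i=w(T_i)$.

\begin{assumption}[Martingale Noise and Lipschitz Drift]\label{as:mart}
The process $Y$ is a c\`adl\`ag martingale with $\E[|Y(\tau')-Y(\tau)|^2\mid\F_\tau]\le\gamma^2(\tau'-\tau)$ for $\tau\le\tau'$, and $|p|\le b$. For some $L>0$, the map $f(\tau,\cdot)$ is $L$-Lipschitz for all $\tau\in[s,t]$.
\end{assumption}

\begin{remark}[Poisson Arrivals]\label{rmk:poisson}
The systems of Han and Chung \cite{han22} have the form
\begin{equation}\label{eq:poisson}
dx=f(t,x)\,dt+\Sigma(t,x)\,dW+\xi(t,x(t-),\zeta_{N(t)})\,dN .
\end{equation}
Here $W$ is a Brownian motion, $N$ is a Poisson process of intensity $\lambda$, and the $\zeta_i$ are i.i.d.\ marks. These are independent of one another and of the initial states. Suppose that $|\E\xi(t,x,\zeta_1)|\le\beta$, $\E|\xi(t,x,\zeta_1)|^2\le\eta^2$ and $\tr\Sigma\Sigma^T\le\gamma^2$ for all $(t,x)$. Conditioning on $N$ turns \eqref{eq:poisson} into \eqref{eq:system}, with $Y=\int\Sigma\,dW$ and $p=0$. It therefore suffices to prove bounds for fixed arrival times and then average them.
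\end{remark}

\subsection{Incremental Stability}

\begin{assumption}[Incremental Exponential Stability]\label{as:ies}
For all $t\ge s\ge0$ and $x,y\in\R^n$,
\[
|\phi_{s,t}(x)-\phi_{s,t}(y)|\le Ke^{-\alpha(t-s)}|x-y| .
\]
\end{assumption}

By the basic contraction theorem \cite{lohmiller98}, this holds with $K=\sqrt{\overline m/\underline m}$ whenever a $C^1$ metric $M(t,x)$ satisfies
\begin{equation}\label{eq:lmi}
\underline m I\preceq M\preceq\overline m I,\qquad \dot M+F^TM+MF\preceq-2\alpha M .
\end{equation}
We work with the following distances. They come from the usual converse Lyapunov construction (compare Angeli 2002 \cite{angeli02}) by passing to path lengths.

\begin{lemma}[Contracting Distances]\label{lem:metric}
Under Assumption~\ref{as:ies}, there are metrics $d_t$ on $\R^n$ with the following properties.
\begin{enumerate}
\item[(a)] $|x-y|\le d_t(x,y)\le K|x-y|$.
\item[(b)] If $0\le\ell\le d_t(x,y)$, there is a point $\bar x$ with $|x-\bar x|\le\ell$ and $d_t(\bar x,y)=d_t(x,y)-\ell$.
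\item[(c)] If $y$ is nominal and $\dot x=f(\tau,x)+p(\tau)$ on $[s,t]$ with $p$ integrable, then
\[
d_t(x(t),y(t))\le w(s)\,d_s(x(s),y(s))+K\int_s^tw(\tau)|p(\tau)|\,d\tau .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\rho_t(x,y)=\sup_{\tau\ge t}e^{\alpha(\tau-t)}|\phi_{t,\tau}(x)-\phi_{t,\tau}(y)|$. This is a metric lying between $|x-y|$ and $K|x-y|$, and $\rho_t(\phi_{s,t}x,\phi_{s,t}y)\le w(s)\rho_s(x,y)$. Let $d_t(x,y)$ be the infimum of the $\rho_t$-lengths of paths from $x$ to $y$. We have $d_t\ge\rho_t$, and a straight segment gives the upper bound in (a). So $(\R^n,d_t)$ is a complete, locally compact length space. For (b), take the point at distance $\ell$ from $x$ on a shortest path.

The flow multiplies the length of each path by at most $w(s)$, which is (c) for $p=0$. In general, put $X(\tau)=\phi_{\tau,t}(x(\tau))$. For $\tau<\tau'$, the case $p=0$ and Gronwall's inequality give
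\[
d_t(X(\tau),X(\tau'))\le Kw(\tau')\,|x(\tau')-\phi_{\tau,\tau'}(x(\tau))|\le Kw(\tau')e^{C(\tau'-\tau)}\int_\tau^{\tau'}|p|,
\]
where $C$ is a Lipschitz constant of $f$ on a ball containing all these trajectories. Summing over finer and finer partitions gives $d_t(X(s),x(t))\le K\int_s^tw|p|$. The triangle inequality completes the proof.
\end{proof}

\section{Stochastic Contraction Theorems}\label{sec:main}

\subsection{Main Results}

We first estimate the effect of a single jump.

\begin{lemma}[One Jump]\label{lem:jump}
Let $d$ be one of the metrics $d_t$. Let $x,y$ be measurable with respect to a $\sigma$-field $\mathcal G$, and suppose that $|\E[\xi\mid\mathcal G]|\le\beta$ and $\E[|\xi|^2\mid\mathcal G]\le\eta^2$.
\begin{enumerate}
\item[(a)] If $\|d(x,y)\|<\infty$, then $\|d(x+\xi,y)\|\le\Phi(\|d(x,y)\|)$.
\item[(b)] Suppose that $|\xi|\le\eta$ almost surely. For $A\ge0$, put $R=(d(x,y)-A)_+$ and $R'=(d(x+\xi,y)-A-\kappa)_+$. Then for $\mu>0$,
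\[
\E\big[e^{\mu R'^2}\mid\mathcal G\big]\le\exp\big(\mu\eta^2+(\mu+2\mu^2\eta^2)R^2\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We compute conditional expectations with a regular conditional law of $\xi$, so $x$ and $y$ can be treated as fixed. Put $\Delta=d(x,y)$. For $0\le\ell\le\Delta$, take $\bar x$ from Lemma~\ref{lem:metric}(b) and write $x-\bar x=\ell z$ with $|z|\le1$. Going from $y$ to $\bar x$ and then straight to $x+\xi$ gives
\begin{equation}\label{eq:key}
d(x+\xi,y)\le\Delta-\ell+K\sqrt{\ell^2+2\ell U+|\xi|^2},\qquad U=z\cdot\xi .
\end{equation}
The vector $z$ does not depend on $\xi$, so $\E[U\mid\mathcal G]\le\beta$.

(a) Fix a constant $\theta\in[0,1]$ and take $\ell=\theta\Delta$. The conditional Minkowski inequality gives
\[
\E[d(x+\xi,y)^2\mid\mathcal G]^{1/2}\le(1-\theta)\Delta+Kq(\theta\Delta).
\]
Since $\E\Delta\le\|\Delta\|$, we have $\|q(\theta\Delta)\|\le q(\theta\|\Delta\|)$. Hence $\|d(x+\xi,y)\|\le(1-\theta)\|\Delta\|+Kq(\theta\|\Delta\|)$. Now minimize over $\theta$.

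(b) Take $\ell=\min(R,\ell_*)$ in \eqref{eq:key}, and use $\Delta\le A+R$ and $|\xi|\le\eta$. We claim that for some $\theta\in[0,1]$ not depending on $\xi$,
\begin{equation}\label{eq:claim}
R-\ell+K\sqrt{\ell^2+2\ell U+\eta^2}\le\kappa+g(U)-\theta\beta,\qquad g(U)=\sqrt{R^2+2\theta RU+\theta^2\eta^2}.
\end{equation}
There are three cases.
\begin{itemize}
\item If $\ell_*=0$, take $\theta=0$. Both sides equal $R+K\eta$.
\item If $0<\ell_*\le R$, the left side is concave in $U$. Its tangent at $U=\beta$ is $R+\kappa+\theta(U-\beta)$, with $\theta=c\ell_*/\sigma\le1$. Also $R+\theta U\le g(U)$, because $|U|\le\eta$.
\item If $R<\ell_*$, take $\theta=1$. The left side is $Kg(U)$, so we need $(K-1)g(U)\le c\sigma$. This is trivial for $K=1$. Otherwise $g(U)\le\ell_*+\eta\le\sigma/c+\sigma$, since $\eta-\beta\le\sigma$. It remains to note that $(K-1)(1+c)\le c^2$.
\end{itemize}
By \eqref{eq:claim}, $R'^2\le\Xi(U)$, where $\Xi=(g-\theta\beta)_+^2$. The map $r\mapsto(\sqrt r-\theta\beta)_+^2$ is nondecreasing, convex and $1$-Lipschitz, and $g^2$ is affine with slope $2\theta R$. So $\Xi$ is nondecreasing and convex on $[-\eta,\eta]$, and its range has length at most $4R\eta$.

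Bounding $\Xi$ by its chord shows that its conditional mean is at most its mean under the law on $\{-\eta,\eta\}$ with mean $\beta$. At these two points $g(U)=|R+\theta U|$, so $\Xi(U)\le(R+\theta(U-\beta))^2$. Therefore $\E[\Xi(U)\mid\mathcal G]\le R^2+\sigma^2\le R^2+\eta^2$. Hoeffding's lemma gives (b).
\end{proof}

\begin{theorem}[Exact Shot Noise Contraction Theorem]\label{thm:shot}
Consider the shot noise system under Assumptions~\ref{as:jumps} and~\ref{as:ies}. Let $D$ solve the scalar impulsive system
\begin{equation}\label{eq:scalar}
D(s)=Kr_0,\qquad \dot D=-\alpha D\ \text{ between arrivals},\qquad D(T_i)=\Phi_i(D(T_i-)).
\end{equation}
\begin{enumerate}
\item[(i)] We have
\begin{equation}\label{eq:shot}
\|x(t)-y(t)\|\le D(t)\le\sum_i\kappa_iw_i+\Big(K^2w(s)^2r_0^2+\sum_i\sigma_i^2w_i^2\Big)^{1/2}.
\end{equation}
\item[(ii)] Suppose that $t$ is not an arrival time. Then $D(t)$ is the supremum of $\|x(t)-y(t)\|$ over all such systems with the given $K$, $\alpha$, $r_0$ and $(T_i,\beta_i,\eta_i)$. The supremum is unchanged if we allow only smooth, globally Lipschitz, autonomous planar drifts satisfying \eqref{eq:lmi} with $\underline m=1$ and $\overline m=K^2$, and only independent, state-independent jumps with $|\xi_i|=\eta_i$.
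\item[(iii)] Suppose that $k\ge1$, that $|\xi_i|\le\eta_i$ almost surely, and that the initial states are deterministic. Put $V=\sum_i\eta_i^2w_i^2$. Then for all $r>0$,
\[
\Prob\Big(|x(t)-y(t)|>\sum_i\kappa_iw_i+\sqrt{K^2w(s)^2r_0^2+V}+r\Big)\le e^{-r^2/(2V)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:shot}]
(i) The quantity $\|d_\tau(x(\tau),y(\tau))\|$ starts at or below $Kr_0$. Between arrivals it decays at least at rate $\alpha$, by Lemma~\ref{lem:metric}(c). At arrivals it obeys Lemma~\ref{lem:jump}(a). Since each $\Phi_i$ is increasing, it never exceeds $D(\tau)$. Lemma~\ref{lem:metric}(a) now gives the first inequality.

For the second, we maintain a bound $D\le A+R$, starting from $A=0$ and $R=Kr_0$. Between arrivals both parts decay at rate $\alpha$. At $T_i$, Lemma~\ref{lem:split} lets us add $\kappa_i$ to $A$ and $\sigma_i^2$ to $R^2$.

(ii) This is proved in Section~\ref{sec:planar}.

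(iii) Put $R_0=Kw(s)r_0$, $h_i=\eta_iw_i$ and
\[
R_i=\Big(w_i\,d_{T_i}(x(T_i),y(T_i))-\sum_{j\le i}\kappa_jw_j\Big)_+ .
\]
The function $w(\tau)d_\tau(x(\tau),y(\tau))$ does not increase between arrivals. Hence $|x(t)-y(t)|\le\sum_i\kappa_iw_i+R_k$. For the same reason, Lemma~\ref{lem:jump}(b), rescaled by $w_i$, gives
\[
\E e^{\mu R_i^2}\le e^{\mu h_i^2}\,\E e^{(\mu+2\mu^2h_i^2)R_{i-1}^2}\qquad(\mu>0).
\]
Fix $0<\mu<1/(2V)$ and put $\mu_i=\mu/(1-2\mu\sum_{j>i}h_j^2)$. Then $\mu_{i-1}=\mu_i/(1-2\mu_ih_i^2)\ge\mu_i+2\mu_i^2h_i^2$, and $\mu_i\le\mu_0$. Iterating from $i=k$ down to $i=1$, we obtain
\[
\E e^{\mu R_k^2}\le\exp\Big(\frac{\mu\rho^2}{1-2\mu V}\Big),\qquad\rho=\sqrt{R_0^2+V}.
\]
Choose $\mu=r/(2V(\rho+r))$, so that $1-2\mu V=\rho/(\rho+r)$. Markov's inequality gives
\[
\Prob(R_k>\rho+r)\le\exp\big(\mu\rho(\rho+r)-\mu(\rho+r)^2\big)=e^{-r^2/(2V)}.\qedhere
\]
\end{proof}

For Poisson arrivals, let $\E_k$ denote expectation given $k$ arrivals in $[s,t]$, as in \cite{han22}.

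\begin{corollary}[Poisson Shot Noise]\label{cor:poisson}
Consider the system of Remark~\ref{rmk:poisson} with $\Sigma=0$, under Assumption~\ref{as:ies}. For $t>s$, the worst-case values of $\E_k|x(t)-y(t)|^2$ and $\E|x(t)-y(t)|^2$ are exactly $\E_kD(t)^2$ and $\E D(t)^2$. With $\bar w_j=(1-e^{-j\alpha(t-s)})/(j\alpha(t-s))$,
\begin{align}
\big(\E_k|x(t)-y(t)|^2\big)^{1/2}&\le\kappa\sqrt{k(k-1)\bar w_1^2+k\bar w_2}+\sqrt{K^2e^{-2\alpha(t-s)}r_0^2+k\sigma^2\bar w_2},\label{eq:cond}\\
\|x(t)-y(t)\|&\le Ke^{-\alpha(t-s)}r_0+\kappa\Big(\frac\lambda\alpha+\frac14\Big)+\sigma\sqrt{\frac{\lambda}{2\alpha}} .\label{eq:uncond}
\end{align}
The worst-case value of $\|x(t)-y(t)\|$ is at least $\kappa(\lambda/\alpha)(1-e^{-\alpha(t-s)})$.
\end{corollary}

\begin{proof}
The extremal systems of Section~\ref{sec:planar} do not depend on the arrival times. Exactness therefore follows from Theorem~\ref{thm:shot} and Fatou's lemma. For the upper bounds, apply Minkowski's inequality to \eqref{eq:shot}. Given $k$ arrivals, the unordered weights are i.i.d.\ with first two moments $\bar w_1,\bar w_2$, which gives \eqref{eq:cond}. By \eqref{eq:campbell}, $\E\sum_iw_i^2\le\lambda/(2\alpha)$ and $\|\sum_iw_i\|^2\le\lambda^2/\alpha^2+\lambda/(2\alpha)$, which gives \eqref{eq:uncond}. The last claim follows from $D(t)\ge\kappa\sum_iw_i$.
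\end{proof}

\begin{remark}
For centered jumps, $\kappa=c\eta$. If $K=1$, variances add. For every $K>1$, the worst long-run radius grows linearly in $\lambda$, with slope $c\eta/\alpha$. Thus some restriction on the metric, such as that of \cite{kohler24}, is needed for variances to add. Centering still helps: at $K=1.01$ the gain is about $0.14\eta$, against $1.01\eta$ from the triangle inequality. This advantage disappears exactly when the bound on the mean reaches $\eta/K$.
\end{remark}

We now add white noise and small jumps. The proof collects the martingale increments into centered impulses, as in operator splitting.

\begin{theorem}[Full-Rate L\'evy Noise Contraction Theorem]\label{thm:levy}
Under Assumptions~\ref{as:jumps}, \ref{as:mart} and~\ref{as:ies}, every solution of \eqref{eq:system} satisfies
\begin{align}\label{eq:levy}
\|x(t)-y(t)\|\le{}&\Big(K^2w(s)^2r_0^2+\sum_i\sigma_i^2w_i^2+\frac{\gamma^2}{2\alpha}\Big)^{1/2}+\sum_i\kappa_iw_i\notag\\
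&+\frac{Kb+2\gamma\sqrt{cKL}}{\alpha}+c\gamma\Big(\frac{1+\sum_iw_i}{\alpha}\Big)^{1/2}.
\end{align}
In particular, for the system of Remark~\ref{rmk:poisson} with an $L$-Lipschitz drift satisfying Assumption~\ref{as:ies},
\begin{equation}\label{eq:levypoisson}
\|x(t)-y(t)\|\le Ke^{-\alpha(t-s)}r_0+\kappa\Big(\frac\lambda\alpha+\frac14\Big)+\sqrt{\frac{\lambda\sigma^2+\gamma^2}{2\alpha}}+\frac\gamma\alpha\Big(2\sqrt{cKL}+c\sqrt{\alpha+\lambda}\Big).
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:levy}]
Fix $\delta>0$. Let $s=t_0<\dots<t_m=t$ consist of the two endpoints, the arrival times, and the points $t-\delta,t-2\delta,\dots$ that lie in $(s,t)$. Put $\delta_j=t_{j+1}-t_j\le\delta$. On $[t_j,t_{j+1})$ define
\[
\tilde x(\tau)=x(\tau)+Y(t_{j+1})-Y(\tau).
\]
This path starts from $x(t_j)+Y(t_{j+1})-Y(t_j)$. Given $\F_{t_j}$, the added increment is centered and has second moment at most $\gamma^2\delta_j$. The path is absolutely continuous and solves $\dot{\tilde x}=f(\tau,\tilde x)+\tilde p$, where
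\[
|\tilde p(\tau)|\le b+L|Y(t_{j+1})-Y(\tau)|,\qquad\text{so}\qquad\|\tilde p(\tau)\|\le b+L\gamma\sqrt\delta .
\]
It ends at $x(t_{j+1}-)$ almost surely, because $Y$ is continuous in mean square and so has no jump at a fixed time. The path $\tilde x$ is not adapted. This does not matter, since Lemma~\ref{lem:metric}(c) holds path by path.

We maintain a bound $A+R$ on the root-mean-square $d_\tau$-distance to $y(\tau)$, starting from $A=0$ and $R=Kr_0$. Each cell involves three steps.
\begin{enumerate}
\item At $t_j$, Lemmas~\ref{lem:jump}(a) and~\ref{lem:split}, with $\beta=0$, add $c\gamma\sqrt{\delta_j}$ to $A$ and $\gamma^2\delta_j$ to $R^2$.
\item Across the cell, Lemma~\ref{lem:metric}(c) and Minkowski's inequality multiply $A$ and $R$ by $e^{-\alpha\delta_j}$. They then add $K(b+L\gamma\sqrt\delta)\int_0^{\delta_j}e^{-\alpha r}dr$ to $A$.
\item If $t_{j+1}=T_i$, the jump adds $\kappa_i$ to $A$ and $\sigma_i^2$ to $R^2$.
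\end{enumerate}
At time $t$ this gives
\begin{align*}
A&\le\sum_i\kappa_iw_i+\frac{K(b+L\gamma\sqrt\delta)}{\alpha}+c\gamma\sum_{j<m}w(t_j)\sqrt{\delta_j},\\
R^2&=K^2w(s)^2r_0^2+\sum_i\sigma_i^2w_i^2+\gamma^2\sum_{j<m}w(t_j)^2\delta_j .
\end{align*}
Since $w$ is increasing, $\sum_{j<m}w(t_j)\delta_j\le1/\alpha$ and $\sum_{j<m}w(t_j)^2\delta_j\le1/(2\alpha)$. By the choice of the partition, $\sum_{j<m}w(t_j)\le1+\sum_iw_i+1/(\alpha\delta)$. The Cauchy--Schwarz inequality now yields
\[
\sum_{j<m}w(t_j)\sqrt{\delta_j}\le\Big(\frac{1+\sum_iw_i}{\alpha}\Big)^{1/2}+\frac1{\alpha\sqrt\delta}.
\]
Take $\delta=c/(KL)$, or let $\delta\to0$ if $c=0$. This proves \eqref{eq:levy}. Averaging as in Corollary~\ref{cor:poisson} gives \eqref{eq:levypoisson}.
\end{proof}

\begin{remark}
The L\'evy theorem of \cite{han22} has the mean-squared rate $2\alpha-\gamma^2(m'+m''/2)/\underline m$, where $m'$ and $m''$ bound derivatives of the metric. Here the rate is $2\alpha$ for every $\gamma$. Our white noise term uses $L$ in place of $m'$ and $m''$, so the two radii are not ordered for every individual system. Theorem~\ref{thm:given} shows that, for $K>1$, the dependence on $L$ cannot be removed under our hypotheses. Two noisy trajectories can be compared by applying our bounds to each of them.
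\end{remark}

\subsection{For Systems Driven by a Given L\'evy Process}

We now fix the noise and ask which system responds most strongly to it. Let $Z$ be a nonzero, centered, square-integrable L\'evy process in $\R^{n_0}$, and consider
\begin{equation}\label{eq:given}
dx=f(t,x)\,dt+B(t,x(t-))\,dZ .
\end{equation}
Here $f$ satisfies Assumption~\ref{as:ies} and is $L$-Lipschitz in $x$. The matrix $B$ is continuous, Lipschitz in $x$, and satisfies $|B|\le1$. Let $\Err(L)$ be the supremum of $\limsup_{t\to\infty}\|x(t)-y(t)\|$ over all dimensions $n$, all such $f$ and $B$, and all deterministic initial states.

\begin{theorem}[Worst-Case Error for a Given L\'evy Process]\label{thm:given}
Let $Z$ be as above, with effective variation $\Gamma$.
\begin{enumerate}
\item[(i)] For all $L\ge2\alpha$,
\[
\max\Big\{\frac{\gamma_\infty}{\sqrt{2\alpha}},\ \frac{c}{27K^2}\,\frac{\Gamma(L)}{\alpha}\Big\}\le\Err(L)\le3K\frac{\gamma_\infty}{\sqrt\alpha}+5K\frac{\Gamma(L)}{\alpha}.
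\]
Hence, for $K>1$, the error $\Err(L)$ is bounded in $L$ if and only if $Z$ has finite variation.
\item[(ii)] Suppose that $Z$ is symmetric and that $\gamma_a^2=o(aJ(a))$ as $a\to0$. Then, as $L\to\infty$,
\[
(c-o(1))\frac{\Gamma(L)}{\alpha}\le\Err(L)\le(c+o(1))\frac{\Gamma(L)}{\alpha}+(1+c)\frac{\gamma_\infty}{\sqrt{2\alpha}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:given}]
The lower bounds are proved in Section~\ref{sec:levylower}. For the upper bounds, use \eqref{eq:levyito} with $a=a_L$, and write $\Gamma=\Gamma(L)$. By Definition~\ref{def:gamma},
\[
J(a)\le\Gamma,\qquad\gamma_a^2L\le\Gamma^2,\qquad\nu(|z|>a)\le J(a)/a\le L .
\]
By \eqref{eq:campbell}, $\E\sum_iw_i\le L/\alpha$ and $\|\sum_i|\zeta_i|w_i\|\le\Gamma/\alpha+\gamma_\infty/\sqrt{2\alpha}$.

Condition on the times $T_i$ and the lengths $|\zeta_i|$ of the large jumps. Then \eqref{eq:given} has the form \eqref{eq:system}, with $Y=\int B\,dZ^a$, $\gamma=\gamma_a$, $b=J(a)$ and $\eta_i=|\zeta_i|$.

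(i) Take $\beta_i=\eta_i$, so that $\kappa_i=K|\zeta_i|$ and $\sigma_i=0$. Taking the root-mean-square of \eqref{eq:levy} and letting $t\to\infty$ gives
\[
\Err(L)\le(1+K)\frac{\gamma_\infty}{\sqrt{2\alpha}}+\frac{2K\Gamma}{\alpha}+\frac{\gamma_a}{\alpha}\Big(2\sqrt{cKL}+c\sqrt{\alpha+L}\Big).
\]
The last term is at most $3K\Gamma/\alpha+K\gamma_\infty/\sqrt\alpha$, and the claim follows.

(ii) By symmetry we may take $b=0$. Given their times and lengths, the $\zeta_i$ are independent and symmetric, so we may also take $\beta_i=0$. Then $\kappa_i=c|\zeta_i|$ and $\sigma_i=|\zeta_i|$. Since $\E\sum_i|\zeta_i|^2w_i^2+\gamma_a^2/(2\alpha)\le\gamma_\infty^2/(2\alpha)$, we get
\[
\Err(L)\le(1+c)\frac{\gamma_\infty}{\sqrt{2\alpha}}+\frac{c\Gamma}{\alpha}+\frac{\gamma_a}{\alpha}\Big(2\sqrt{cKL}+c\sqrt{\alpha+L}\Big).
\]
Finally, $\gamma_a^2L=\Gamma\gamma_a^2/a=o(\Gamma^2)$ by hypothesis.
\end{proof}

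\begin{remark}
The moment condition in (ii) holds whenever $Z$ has finite variation, because then $\gamma_a^2/a\le\int_{|z|\le a}|z|\,\nu(dz)\to0$. As an illustration, let $K>1$, $Q=0$ and $\nu(dz)=|z|^{-1-\varrho}dz$ on $[-1,1]$. For $0<\varrho<1$, the error $\Err(L)$ is bounded. For $\varrho=1$ we have $\Psi(a)=2+2\log(1/a)$ when $a\le1$, and (ii) gives
\[
\Err(L)\sim\frac{2\sqrt{K^2-1}}{\alpha}\log L .
\]
For $1<\varrho<2$, part (i) shows that $\Err(L)$ has order $L^{1-1/\varrho}$. A linear drift has steady-state error at most $K\gamma_\infty/\sqrt{2\alpha}$, so this growth is a nonlinear effect.
\end{remark}

\section{Extremal Examples}\label{sec:examples}

\subsection{A Contracting Rectifier}\label{sec:rectifier}

Write $x=(u,v)\in\R^{n_0}\times\R$, $r=|u|$ and $\hat u=u/r$. For parameters $a,\vartheta>0$, define
\begin{equation}\label{eq:rectifier}
G(r)=\frac{cr}{\sqrt{r^2+a^2}},\qquad M=(1+G^2)I,\qquad f_0=\frac{\vartheta}{1+G^2}\big(-G\hat u,\ G^2\big).
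\end{equation}
Both $M$ and $f_0$ are smooth with bounded derivatives, and $I\preceq M\preceq K^2I$. The field $f_0$ turns a displacement in $u$, whatever its direction, into an increase of $v$.

For a vector field $g$, put
\[
\mathcal C[g]=\nabla g+\nabla g^T+\big(g\cdot\nabla\log(1+G^2)\big)I .
\]
This is linear in $g$, and the differential inequality in \eqref{eq:lmi} reads $\mathcal C[f]\preceq-2\alpha I$.

\begin{lemma}\label{lem:rectifier}
We have $\mathcal C[f_0]\preceq0$, $\mathcal C[-\alpha x]\preceq-2\alpha I$ and $|\nabla f_0|\le\vartheta c/a$.
\end{lemma}

\begin{proof}
By continuity we may assume $r>0$. Put $\chi=\arctan G$. Then
\[
f_0=\vartheta(-\sin\chi\cos\chi\,\hat u,\ \sin^2\chi),\qquad f_0\cdot\nabla\log(1+G^2)=-2\vartheta\chi'\sin^2\chi .
\]
On the plane spanned by $\hat u$ and the $v$-axis,
\[
\nabla f_0=\vartheta\chi'\begin{bmatrix}-\cos2\chi&0\\ \sin2\chi&0\end{bmatrix},\qquad
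\mathcal C[f_0]=-2\vartheta\chi'\begin{bmatrix}\cos^2\chi&-\sin\chi\cos\chi\\-\sin\chi\cos\chi&\sin^2\chi\end{bmatrix}\preceq0 .
\]
On the orthogonal complement, $\nabla f_0$ is multiplication by $-\vartheta\sin\chi\cos\chi/r\le0$, so $\mathcal C[f_0]\preceq0$ there too. Both $\chi'$ and $\sin\chi\cos\chi/r$ lie in $[0,c/a]$, which bounds $|\nabla f_0|$. The claim about $-\alpha x$ holds because $G$ is nondecreasing.
\end{proof}

\subsection{2D Extremal Shot Noise System}\label{sec:planar}

We now prove Theorem~\ref{thm:shot}(ii). Let $n_0=1$. On the half-plane $v\ge0$, write $x=|x|(\sin\psi,\cos\psi)$ with $|\psi|\le\pi/2$. Put $\psi_*=\arctan c$ and
\[
\T(x)=\begin{cases}v+c|u|,&|\psi|\le\psi_*,\\ K|x|,&|\psi|\ge\psi_*.\end{cases}
\]
This function is $K$-Lipschitz, positively homogeneous, and $C^1$ where $u\ne0$. It is the travel time from the origin when the $v$-axis is $K$ times faster than the rest of the plane, familiar from head waves in seismology \cite{aki02}. We construct a contracting flow that moves $x$ almost instantly to $(0,\T(x))$.

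\paragraph{Construction of the drift}
Let $\omega(\psi)=\operatorname{sgn}(\psi)(|\psi|-\psi_*)_+$ and $\omega_0=\omega(\pi/2)<2$. For $\Lambda>1$, define
\[
f_1(x)=\begin{cases}(-u,0)+\Lambda\,\omega(\psi)\,(-v,u),&v\ge0,\\ \big(-u,\ \Lambda\omega_0|u|-\Lambda^2v\big),&v\le0.\end{cases}
\]
The two formulas agree on $v=0$, and $f_1$ is globally Lipschitz. Almost everywhere, the symmetric part of its Jacobian is
\[
-\begin{bmatrix}1&0\\0&0\end{bmatrix}-\frac{\Lambda\omega'(\psi)}{|x|^2}\begin{bmatrix}v^2&-uv\\-uv&u^2\end{bmatrix}\quad(v>0),\qquad
\begin{bmatrix}-1&\pm\Lambda\omega_0/2\\\pm\Lambda\omega_0/2&-\Lambda^2\end{bmatrix}\quad(v<0).
\]
Both matrices are negative semidefinite.

Let $f_1^\varepsilon$ be the convolution of $f_1$ with a radial mollifier of width $\varepsilon$. It is smooth and Lipschitz, and the symmetric part of its Jacobian is again negative semidefinite. Its first component is odd and nonincreasing in $u$, so $f_1^\varepsilon\cdot\nabla\log(1+G^2)\le0$. Thus $\mathcal C[f_1^\varepsilon]\preceq0$. By Lemma~\ref{lem:rectifier}, the drift $f_0+f_1^\varepsilon-\alpha x$ satisfies \eqref{eq:lmi} with $\underline m=1$ and $\overline m=K^2$.

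As $\varepsilon\to0$, the field $f_1^\varepsilon$ converges uniformly to $f_1$. By Gronwall's inequality, solutions with the same additive jumps converge on $[s,t]$, uniformly over the times and values of the jumps. It therefore suffices to study
\[
f=f_0+f_1-\alpha x,\qquad\text{with}\quad\vartheta=1/a,\quad\Lambda=1/a^2,\quad a\to0 .
\]

\paragraph{The limiting flow}
We claim that for each $\tau>0$,
\begin{equation}\label{eq:limit}
\phi_{0,\tau}(x_0)\to\big(0,\ e^{-\alpha\tau}\T(x_0)\big)\qquad(a\to0),
\end{equation}
uniformly for $x_0$ in bounded subsets of the half-plane $v\ge0$.

On the half-axis $u=0$, $v\ge0$, we have $f=-\alpha x$, and the claim is clear. By symmetry we may assume $u>0$. The quadrant $u>0$, $v\ge0$ is forward invariant, since the half-axis consists of trajectories and $\dot v>0$ where $v=0$, $u>0$. In this quadrant,
\begin{equation}\label{eq:quadrant}
\dot u\le-\frac{\vartheta G}{1+G^2},\qquad\dot\psi=\frac{v\dot u-u\dot v}{|x|^2}\le-\Lambda(\psi-\psi_*)_+-\sin\psi\cos\psi .
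\end{equation}
The rotation in $f_1$ acts only where $\T=K|x|$, so it preserves $\T$. Since $x\cdot\nabla\T=\T$, it follows that
\begin{equation}\label{eq:Tdot}
|\dot\T+\alpha\T|\le Ku+|f_0\cdot\nabla\T| .
\end{equation}

Suppose first that $K>1$. While $u\ge a$, we have $\dot u\le-\vartheta c/(\sqrt2K^2)$. So $u\le a$ after a time $O(a)$, and $\int_0^\tau u=O(a)$.

On $[\psi_*,\pi/2]$, the function $\psi-\psi_*+\sin\psi\cos\psi$ has a minimum $c_1>0$. By \eqref{eq:quadrant}, $\dot\psi\le-c_1-(\Lambda-1)(\psi-\psi_*)$ on this interval. The total time spent with $\psi>\psi_*$ is therefore $O(\Lambda^{-1}\log\Lambda)$. During this time $|f_0\cdot\nabla\T|\le K\vartheta$, which contributes $O(a\log(1/a))$ to the integral of \eqref{eq:Tdot}.

When $\psi\le\psi_*$, we have $\nabla\T=(c,1)$, and so
\[
|f_0\cdot\nabla\T|=(c-G)\frac{\vartheta G}{1+G^2}\le(c-G(u))\,|\dot u| .
\]
As $u$ is decreasing, this contributes at most $\int_0^\infty(c-G(r))\,dr=ca$.

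If $K=1$, then $f_0=0$, the norm $|x|$ is nonincreasing, and $\dot\psi\le-\Lambda\psi$. So again $u(\tau)\to0$ and $\int_0^\tau u\to0$.

In both cases $u(\tau)\to0$, and \eqref{eq:Tdot} shows that $\T(x(\tau))\to e^{-\alpha\tau}\T(x_0)$. Since $|\T(x)-v|\le K|u|$, this proves \eqref{eq:limit}.

\paragraph{Choice of the jumps}
Replace $\beta_i$ by $\min(\beta_i,\eta_i/K)$ and update $\sigma_i$ accordingly. By \eqref{eq:phi}, this does not change $\Phi_i$. Take
\[
\xi_i=(\pm\sigma_i,\ \beta_i),\qquad x(s)=(r_0,0),\qquad y\equiv0,
\]
with independent fair signs. Assumption~\ref{as:jumps} holds, and $x$ stays in the half-plane $v\ge0$. Comparing the definition of $\T$ with \eqref{eq:phi} shows that
\[
\T(r_0,0)=Kr_0,\qquad\T(\pm\sigma_i,\ D+\beta_i)=\Phi_i(D)\quad(D\ge0).
\]
Now apply \eqref{eq:limit} on each of the intervals into which the arrivals cut $[s,t]$. By induction, $x(t)\to(0,D(t))$ for every choice of signs. Neither the drifts nor the laws of the jumps depend on the arrival times. This proves Theorem~\ref{thm:shot}(ii) and the exactness in Corollary~\ref{cor:poisson}. \qed

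\subsection{The Rectifier under L\'evy Noise}\label{sec:levylower}

We now prove the lower bounds in Theorem~\ref{thm:given}. The system $dx=-\alpha x\,dt+dZ$ shows that $\Err(L)\ge\gamma_\infty/\sqrt{2\alpha}$. For the other bounds we may assume $c>0$.

Take $f=f_0-\alpha x$ with $\vartheta=(L-\alpha)a/c$. By Lemma~\ref{lem:rectifier}, this drift is $L$-Lipschitz and satisfies Assumption~\ref{as:ies}. Let $Z$ act on $u$ only, and start at $x(0)=y(0)=0$. Then $y\equiv0$ and
\[
du=-\Big(\frac{\vartheta G}{1+G^2}\,\hat u+\alpha u\Big)dt+dZ,\qquad\dot v=\frac{\vartheta G^2}{1+G^2}-\alpha v .
\]
We have $0\le v\le\vartheta/\alpha$, and It\^o's formula gives $\E|u|^2\le\gamma_\infty^2/(2\alpha)$.

Let $H(u)=c\sqrt{|u|^2+a^2}$, so that $\nabla H=G\hat u$. The generator of $Z$ acts on it by
\[
\mathcal LH(u)=\tfrac12\tr\big(Q\nabla^2H(u)\big)+\int\big(H(u+z)-H(u)-z\cdot\nabla H(u)\big)\,\nu(dz).
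\]
This function is bounded, and it is nonnegative because $H$ is convex. Put $I_a=c^{-1}\inf_{|u|\le a}\mathcal LH(u)$.

Write $\avg X$ for the limit of $T^{-1}\int_0^T\E X\,d\tau$, along a sequence $T\to\infty$ on which all the averages below converge. Such a sequence exists because they are bounded. Put $P=\avg{\mathbf 1_{|u|>a}}$. Both $\E v$ and $\E H(u)$ are bounded in time. So the equation for $v$ and It\^o's formula for $H(u)$ give
\[
\alpha\avg v=\Big\langle\frac{\vartheta G^2}{1+G^2}\Big\rangle=\avg{\mathcal LH}-\alpha\avg{|u|G}.
\]
We have $G\le c$ everywhere, and $G^2/(1+G^2)\ge c^2/(K^2+1)$ when $|u|>a$. With $L\ge2\alpha$, this yields
\begin{equation}\label{eq:balance}
\alpha\avg v+\alpha c\avg{|u|}\ge cI_a(1-P),\qquad\alpha\avg v\ge\frac{cLa}{4K^2}\,P .
\end{equation}
Also $\avg v\le\avg{|x|}\le\Err(L)$, and $v+c|u|\le K|x|$.

\paragraph{General noise}
On the ball $|u|\le2a$ we have $\nabla^2H\succeq c\,5^{-3/2}a^{-1}I$, and $2\cdot5^{3/2}<23$. So for $|u|\le a$ and $|z|\le a$, the integrand in $\mathcal LH$ is at least $c|z|^2/(23a)$. It is convex in $z$ and vanishes at $z=0$, so it is at least $c|z|/23$ for $|z|>a$. The Gaussian term is at least $c\tr Q/(23a)$. Hence $I_a\ge\Psi(a)/23$. With $a=a_L$, \eqref{eq:balance} gives
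\[
23K\alpha\,\Err(L)\ge c\,\Gamma(L)(1-P),\qquad4K^2\alpha\,\Err(L)\ge c\,\Gamma(L)P .
\]
Adding these proves the lower bound in (i).

\paragraph{Symmetric noise}
Assume the hypotheses of (ii). Fix $C>2$ and take $a=Ca_L$. For $|u|\le a$, convexity and the inequality $|u+z|+|u-z|\ge2|z|$ give
\[
\tfrac12\big(H(u+z)+H(u-z)\big)-H(u)\ge c\,(|z|-2a)_+ .
\]
Since $\nu$ is symmetric, $I_a\ge(1-2/C)J(C^2a_L)$. By hypothesis, $\Gamma(L)\sim J(a_L)$ and
\[
0\le J(a_L)-J(C^2a_L)\le\gamma_{C^2a_L}^2/a_L=o\big(J(C^2a_L)\big).
\]
Therefore $I_a\ge(1-2/C-o(1))\Gamma(L)$ as $L\to\infty$.

Since $\Gamma(L)\ge\Gamma(2\alpha)>0$, the upper bound in (i) shows that $\Err(L)/\Gamma(L)$ is bounded. The second inequality in \eqref{eq:balance} then gives $P\le C_0/C$, with $C_0$ independent of $L$ and $C$. By the Cauchy--Schwarz inequality, $\avg{|u|}\le Ca_L+\gamma_\infty\sqrt{P/(2\alpha)}$. For $C>\max(2,C_0)$, the first inequality in \eqref{eq:balance} now gives
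\[
\liminf_{L\to\infty}\frac{\alpha\,\Err(L)}{\Gamma(L)}\ge c\Big(1-\frac2C\Big)\Big(1-\frac{C_0}C\Big)-\frac{c\gamma_\infty}{\Gamma(2\alpha)}\sqrt{\frac{\alpha C_0}{2C}} .
\]
Letting $C\to\infty$ proves the lower bound in (ii). \qed

\subsection{2D System with Compensated Jumps}

The small gain $c\eta$ is obtained when the jumps themselves are centered. Our last example shows that subtracting their mean as a drift does not give the same gain.

Let $K=(1+\varepsilon)^2>1$ and $e_1=(1,0)$. Choose a smooth function $\Omega(r)$ that equals $\pi$ near $0$, vanishes for $r\ge\eta/3$, and satisfies $|r\Omega'(r)|\le\varepsilon$. This is possible because $\int_0dr/r$ diverges. Let $S$ rotate each circle of radius $r<\eta/3$ about each point of $\eta\mathbb Ze_1$ through the angle $\Omega(r)$, and fix all other points. This is the classical slow spiral; see John 1961 \cite{john61}. In polar frames, $\nabla S$ is a shear of size at most $\varepsilon$, so $S$ and $S^{-1}$ are $(1+\varepsilon)$-Lipschitz. Hence the curves
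\[
y_z(t)=e^{-\alpha t}\big[\lambda\eta te_1+S(z-\lambda\eta te_1)\big],\qquad z\in\R^2,
\]
are the trajectories of a smooth system $\dot y=f(t,y)$ satisfying Assumption~\ref{as:ies}.

The points of $\eta\mathbb Ze_1$ are fixed by $S$, and $\nabla S=-I$ there. So $f(t,x)=-\alpha x+2\lambda\eta e^{-\alpha t}e_1$ whenever $e^{\alpha t}x-\lambda\eta te_1\in\eta\mathbb Ze_1$. It follows by substitution that
\[
dx=f(t,x)\,dt+\eta e^{-\alpha t}e_1\,(dN-\lambda\,dt),\qquad x(0)=0,
\]
has the solution $x(t)=\eta e^{-\alpha t}(N(t)+\lambda t)e_1$. Since $S$ moves points by less than $\eta$, the nominal trajectory from $0$ satisfies $|y_0(t)|\le\eta e^{-\alpha t}$. At $t=1/\alpha$ we obtain
\[
\E|x(t)-y_0(t)|\ge\frac\eta e\Big(\frac{2\lambda}\alpha-1\Big).
\]
The noise is a martingale with jumps of size at most $\eta$. Yet the coefficient of $\lambda/\alpha$ does not tend to zero as $K\to1$, in contrast to \eqref{eq:uncond} for centered jumps.

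\section{Conclusion}\label{sec:conclusion}

For incrementally exponentially stable systems in the Euclidean norm, the scalar system \eqref{eq:scalar} gives the exact worst-case mean-squared error under shot noise with given moment bounds. It shows that any overshoot $K>1$ allows centered jumps to accumulate linearly, with gain $\sqrt{K^2-1}$. For Lipschitz drifts, white noise and small jumps can be added without reducing the convergence rate. For centered square-integrable L\'evy noise, the nonlinear part of the worst steady-state error is governed by the effective variation $\Gamma(L)$.

The results leave two questions open. The extremal systems for Theorem~\ref{thm:shot} have Lipschitz constants tending to infinity, and we do not know the exact worst case at a fixed $L$. Also, the two bounds in Theorem~\ref{thm:given}(i) do not match uniformly as $K\to1$ or $K\to\infty$.

\end{document}
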